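\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\conv}{conv}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sp}{\mathcal{L}}
\newcommand{\e}{\mathbf{e}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On disjunction convex hulls by Helly's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu and Lee proved that full optimal big-M lifting describes the convex hull
$\D\subset\mathbb{R}^{d+n}$ of a disjunction of $n+1$ polytopes in $\mathbb{R}^d$
in two situations: (i) $d\le 2$, and (ii) the polytopes share a constraint matrix
and have the same feasible bases. We give short proofs of both parts by applying
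Helly's theorem, in a form that we prove in a few lines, to the affine space of all
ways of writing a point as an average with prescribed weights. The proofs use no
facets of $\D$, no faces of Minkowski sums, no separating hyperplane and no dual
linear program. Part (i) becomes a single count, which needs no
full-dimensionality assumption.
\end{abstract}

\section*{Introduction}

A big-M formulation uses binary variables to switch linear inequalities on and off.
The best that we can hope for is that its continuous relaxation is the convex hull
of its feasible points. For a small example, let $z=0$ require $x\in[0,1]$, and let
$z=1$ require $x\in[3,5]$. With the best big-M coefficients, the relaxation is
\[
3z\le x\le 1+4z,\qquad 0\le z\le 1 .
\]
To place a solution with $0<z<1$ in the convex hull, we have to write
\[
x=(1-z)w^0+zw^1,\qquad\mbox{with}\quad 0\le w^0\le 1,\quad 3\le w^1\le 5 .
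\]
The pairs $(w^0,w^1)$ that solve the equation form a line, on which the four bounds
cut out four half-lines. These have a common point as soon as every two of them do.
Two bounds on the same variable are plainly consistent. For bounds on different
variables, say $w^0\le1$ and $w^1\le 5$, we put $w^1$ at the favorable end of its
interval and solve for $w^0$. Here $w^1=5$ gives $(1-z)w^0=x-5z\le 1-z$, by the
big-M inequality.

We will see that the same reasoning handles any number of polygons, and that one
further step handles a common constraint matrix in any dimension.

\medskip
\noindent{\bf Contributions and organization.}
The main result of Qu and Lee \cite{QL24} consists of their Theorem~6 (low
dimension) and their Theorem~15 (common constraint matrix). Our contribution is a
simpler proof of it. In \S\ref{sec:def}, we fix notation and discuss the earlier
proofs. In \S\ref{sec:general}, we prove two short lemmas. In \S\ref{sec:lowdim},
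we deduce the result for $d\le2$ (Theorem~\ref{thm:low}). In \S\ref{sec:common}, we
deduce the result for a common constraint matrix, including minimality of the
description (Theorem~\ref{thm:common}). We close in \S\ref{sec:outlook} with a
question.

\medskip
\noindent{\bf Terminology concerning polytopes.}
Our usage is standard; see \cite{Zie95}. An inequality is \emph{tight} at a point
if it holds there with equality. A valid inequality for a polytope \emph{describes}
the face on which it is tight. An inequality description is \emph{minimal} if
deleting any one inequality enlarges the solution set. Only \S\ref{sec:common} uses
facts about faces, namely these: every nonempty face of a polytope in $\mathbb{R}^d$
contains a vertex; the defining rows that are tight at a vertex have rank $d$; and a
facet of a full-dimensional polytope determines its inequality up to positive
scaling.

\section{Definitions}\label{sec:def}

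\subsection{Model and notation}

Let $d,n\ge1$, $N:=\{1,\dots,n\}$ and $N_0:=N\cup\{0\}$. We are given nonempty
polytopes
\[
\Po_i:=\{x\in\mathbb{R}^d : \bm{A}^i x\le \bm{b}^i\},\qquad i\in N_0,
\]
and we call the rows of these systems the \emph{defining inequalities}. Let
$\e_1,\dots,\e_n$ be the unit vectors of $\mathbb{R}^n$, and let $\e_0:=0$. The
choice $z=\e_i$ selects $\Po_i$. For $z\in\mathbb{R}^n$, we abbreviate
$z_0:=1-\sum_{i\in N}z_i$. The constraints $z\ge0$ and $\sum_{i\in N}z_i\le1$ then
take the symmetric form
\begin{equation}\label{eq:simplex}
z_i\ge0,\qquad i\in N_0 .
\end{equation}

\subsection{Convex hull}

The set that we wish to describe is
\[
\D:=\conv\textstyle\bigcup_{i\in N_0}\bigl(\Po_i\times\{\e_i\}\bigr).
\]
For a point $(x,z)$ satisfying \eqref{eq:simplex}, let $I:=\{i\in N_0: z_i>0\}$ and
\[
\Sp:=\Bigl\{w=(w^i)_{i\in I}\in(\mathbb{R}^d)^I :
\textstyle\sum_{i\in I}z_iw^i=x\Bigr\}.
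\]
We can choose all but one of the $w^i$ freely and solve for the last, so $\Sp$ is
an affine space of dimension $d(|I|-1)$. On $\Sp$, we consider the system
\begin{equation}\tag{$S$}\label{eq:S}
\bm{A}^iw^i\le\bm{b}^i,\qquad i\in I,
\end{equation}
whose inequalities on $w^i$ form \emph{block} $i$. A subsystem of \eqref{eq:S} is
\emph{solvable} if it has a solution in $\Sp$. If \eqref{eq:S} itself is solvable,
then $(x,z)=\sum_{i\in I}z_i(w^i,\e_i)\in\D$.

\subsection{Full optimal big-M lifting}

Let $h_i(\alpha):=\max\{\alpha^\top y : y\in\Po_i\}$. If $\alpha^\top x\le\beta$ is
valid for $\Po_k$, then its \emph{full optimal big-M lifting} \cite[\S1.3]{QL24} is
$\alpha^\top x+\sum_{i\in N_0\setminus\{k\}}M_iz_i\le\beta$, where
$M_i:=\beta-h_i(\alpha)$. Because $\sum_{i\in N_0}z_i=1$, this is
\begin{equation}\tag{$*_k$}\label{eq:lift}
\alpha^\top x\le\beta z_k+\sum_{i\in N_0\setminus\{k\}}h_i(\alpha)z_i .
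\end{equation}
Both \eqref{eq:simplex} and \eqref{eq:lift} hold on every $\Po_i\times\{\e_i\}$, and
hence on $\D$. Call $(x,z)$ a \emph{relaxed point} if it satisfies
\eqref{eq:simplex} and the liftings of all defining inequalities. To prove that
these inequalities describe $\D$, it is therefore enough to show that \eqref{eq:S}
is solvable for every relaxed point.

\medskip

The variables $w^i$ are, up to scaling, the copies of $x$ in the extended
formulation of Balas \cite{Bal79}, and $\D$ is known in geometry as the Cayley
polytope of the $\Po_i$; see \cite{HRS00}.

For $d\le2$, Qu and Lee \cite{QL24} first show that $\D$ is full dimensional and
that facets lift to facets. They then classify the facets of $\D$, separately for
$d=1$ and $d=2$, by how $n+d$ affinely independent vertices are distributed among
the $\Po_i$. That count of vertices is the closest precedent for our count of
inequalities. For full-dimensional $\Po_i$, a second route is the Cayley trick: the
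facets of $\D$ not given by \eqref{eq:simplex} correspond to the facets of
$\Po_0+\cdots+\Po_n$ \cite[Proposition~3.1]{QL26b}, and each edge of a Minkowski sum
of polygons comes from an edge of a summand (see \cite[Corollary~6]{GL01}). Our proof
needs neither of these two structural results.

The study of a common constraint matrix goes back to Jeroslow \cite{Jer88}, Balas
\cite{Bal88} and Blair \cite{Bla90}. Vielma \cite[Theorem~5]{Vie19} states the
convex-hull part of Theorem~\ref{thm:common} with binary variables, crediting Blair.
He derives a generalization by comparing support functions and intersecting Cayley
embeddings of translated cones \cite[Propositions~2 and~5, Corollaries~1
and~2]{Vie19}. Qu and Lee construct and verify an optimal primal--dual pair for
every linear objective. The idea of carrying a feasible basis from one right-hand
side to the others comes from these works, and we keep it. But we get the basis from
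the same lemma that settles $d\le2$, and we use it directly to write $x$ as an
average.

That lemma is classical. It is a form of Helly's theorem \cite{Hel23} for
half-spaces, familiar from the theory of irreducible infeasible subsystems (see
\cite{APT03}), and the proof that we include adapts Radon's argument \cite{Rad21}.
What we believe to be new is only its application on $\Sp$, together with
Lemma~\ref{lem:complete}, to describe $\D$.

\section{General polyhedral results}\label{sec:general}

The first lemma limits what a minimal unsolvable system can look like. The second
says what the lifted inequalities provide.

\begin{lem}\label{lem:helly}
Let $f_1,\dots,f_r$ be affine functions on a nonempty affine space $\Sp$. Suppose
that the system $f_1\le0,\dots,f_r\le0$ has no solution, but that every proper
subsystem has one. Then $f_1,\dots,f_r$ are linearly independent. In particular,
$r\le\dim\Sp+1$.
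\end{lem}

\begin{lem}\label{lem:complete}
For a relaxed point $(x,z)$, let $S'$ be a subsystem of \eqref{eq:S}, let $k\in I$,
and let $T$ be the set of defining inequalities of $\Po_k$ that occur in block $k$
of $S'$. Suppose that each $\Po_i$, for $i\in I\setminus\{k\}$, has a point at which
all of the left-hand sides in $T$ attain their maxima over $\Po_i$. Then $S'$ is
solvable.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:helly}]
For each $j$, choose $p_j\in\Sp$ with $f_\ell(p_j)\le0$ for all $\ell\ne j$. Define
the $r\times r$ matrix $F$ by $F_{\ell j}:=f_\ell(p_j)$; its off-diagonal entries are
nonpositive. If the functions are dependent, then $F$ is singular. Splitting a
nonzero null vector into its positive and negative parts gives $F\mu=F\nu$, where
$\mu,\nu\ge0$ have disjoint supports. After scaling, and exchanging $\mu$ and $\nu$
if necessary, we have $\sum_j\mu_j=1$. For each $\ell$, either $\mu_\ell=0$ or
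$\nu_\ell=0$, and so
\[
f_\ell\bigl(\textstyle\sum_j\mu_jp_j\bigr)=(F\mu)_\ell=(F\nu)_\ell\le0 .
\]
Thus the whole system has a solution, a contradiction. The bound on $r$ follows
because the affine functions on $\Sp$ form a vector space of dimension
$\dim\Sp+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
For $i\in I\setminus\{k\}$, let $w^i\in\Po_i$ be such a point. This satisfies every
block other than $k$. Define $w^k$ by $\sum_{i\in I}z_iw^i=x$. For an inequality of
$T$, with coefficient vector $\alpha$ and right-hand side $\beta$, its lifting
\eqref{eq:lift} gives
\[
z_k\,\alpha^\top w^k=\alpha^\top x-\sum_{i\in I\setminus\{k\}}h_i(\alpha)z_i
\le\beta z_k .
\]
As $z_k>0$, we get $\alpha^\top w^k\le\beta$.
\end{proof}

\section{Low dimension}\label{sec:lowdim}

A single linear function always attains its maximum over $\Po_i$. So
Lemma~\ref{lem:complete} applies whenever $|T|\le1$, and for $d\le2$ we need nothing
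more.

\begin{thm}[{cf.\ \cite[Theorem~6]{QL24}}]\label{thm:low}
Let $n\ge1$ and $d\in\{1,2\}$, and let $\Po_0,\dots,\Po_n\subset\mathbb{R}^d$ be
nonempty polytopes. Then $\D$ is the solution set of \eqref{eq:simplex} and the full
optimal big-M liftings of the defining inequalities of $\Po_0,\dots,\Po_n$.
\end{thm}

\begin{proof}
Suppose that \eqref{eq:S} is unsolvable for some relaxed point, and let $S'$ be a
minimal unsolvable subsystem. By Lemma~\ref{lem:helly}, the number of inequalities
in $S'$ is at most
\[
d(|I|-1)+1<2|I| .
\]
So one of the $|I|$ blocks contributes at most one inequality to $S'$. By
Lemma~\ref{lem:complete}, $S'$ is solvable, a contradiction.
\end{proof}

\begin{rem}
The defining systems in Theorem~\ref{thm:low} are arbitrary. Taking the
facet-describing ones gives the theorem of Qu and Lee, without their hypothesis that
some $\Po_i$ is full dimensional. (A system defining a lower-dimensional $\Po_i$
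must, of course, also cut out its affine hull.) The inequalities of $\Po_0$ are
lifted too; the index set printed as $N$ in \cite[Theorem~6]{QL24} is $N_0$ in the
authors' restatement \cite[Theorem~7]{QL26a}.
\end{rem}

\begin{rem}
For $d=3$ and $n=1$, the count allows two inequalities in each block. This is what
happens for the counterexample of \cite[Proposition~9]{QL24}, in which
\[
\Po_0=\{x : x_1,x_2,x_3\le5,\ x_1+x_2+x_3\ge14\},\quad
\Po_1=\{x\ge0 : x_1+x_2+x_3\le1\}.
\]
At $z_1=\frac12$, the liftings read $2\le x_j\le3$ and $7\le x_1+x_2+x_3\le8$, so
$x=(3,3,2)^\top$ gives a relaxed point. But $w^0+w^1=(6,6,4)^\top$ is inconsistent
with the four inequalities
\[
w^0_1\le5,\qquad w^0_2\le5,\qquad w^1_3\ge0,\qquad w^1_1+w^1_2+w^1_3\le1 .
\]
\end{rem}

\section{Common constraint matrix}\label{sec:common}

Now let every $\bm{A}^i$ be the same matrix $\bm{A}\in\mathbb{R}^{m\times d}$, of
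rank $d$. A \emph{basis} is a set $\tau$ of $d$ row indices for which the submatrix
$\bm{A}_{\tau\cdot}$ is invertible. It is \emph{feasible for} $\Po_i$ if
$\bm{A}_{\tau\cdot}^{-1}\bm{b}^i_\tau\in\Po_i$.

\begin{thm}[{\cite[Theorem~15]{QL24}}]\label{thm:common}
Let $n,d\ge1$, and let $\Po_i=\{x\in\mathbb{R}^d:\bm{A}x\le\bm{b}^i\}$, for
$i\in N_0$, be full-dimensional polytopes. For each row $j$, suppose that the face
of $\Po_i$ described by $\bm{A}_{j\cdot}x\le\bm{b}^i_j$ is nonempty for all $i$, and
is a facet for at least one $i$. Suppose also that
\begin{equation}\tag{$\Phi$}\label{eq:Phi}
\mbox{a basis that is feasible for one of the $\Po_i$ is feasible for all of them.}
\end{equation}
Then \eqref{eq:simplex} and the full optimal big-M liftings
\begin{equation}\label{eq:common}
\bm{A}x+\sum_{i\in N}(\bm{b}^0-\bm{b}^i)z_i\le\bm{b}^0
\end{equation}
form a minimal inequality description of $\D$.
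\end{thm}

\begin{rem}\label{rem:rows}
The faces being nonempty means that $h_i(\bm{A}_{j\cdot}^\top)=\bm{b}^i_j$. So,
whichever $\Po_k$ we start from, the liftings \eqref{eq:lift} are
$\bm{A}x\le\sum_{i\in N_0}\bm{b}^iz_i$, which is indeed \eqref{eq:common}. It also
follows that rows of $\bm{A}$ that are positive multiples of each other give the same
inequality, up to scaling. As any claim of minimality requires, such an inequality
is understood to be listed only once.
\end{rem}

\begin{rem}
Full dimensionality and the hypothesis on facets are used only for minimality. We
make no nondegeneracy assumption.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:common}]
Suppose that \eqref{eq:S} is unsolvable for some relaxed point $(x,z)$. By
compactness, we can choose $u=(u^i)_{i\in I}$, with $u^i\in\Po_i$, to minimize the
error $\|x-\sum_{i\in I}z_iu^i\|$, and this error is positive. Then the inequalities
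of \eqref{eq:S} that are tight at $u$ are already unsolvable. Indeed, if $w\in\Sp$
satisfied them, then for small $\varepsilon>0$, the point $u+\varepsilon(w-u)$ would
satisfy all inequalities of \eqref{eq:S}, with $1-\varepsilon$ times the error.

Let $S'$ be a minimal unsolvable subsystem of these tight inequalities. Take any
$k\in I$, and let $T$ index the rows in block $k$ of $S'$. By Lemma~\ref{lem:helly},
the functions
\[
w\mapsto\bm{A}_{j\cdot}w^k-\bm{b}^k_j=\bm{A}_{j\cdot}(w^k-u^k),\qquad j\in T,
\]
are linearly independent, and hence so are the rows $\bm{A}_{j\cdot}$, $j\in T$. These
rows are all tight on a face of $\Po_k$ containing $u^k$, and thus at a vertex of
$\Po_k$. Adding further rows that are tight at this vertex, we extend $T$ to a basis
$\tau$ that is feasible for $\Po_k$. By \eqref{eq:Phi}, the point
$\bm{A}_{\tau\cdot}^{-1}\bm{b}^i_\tau$ lies in $\Po_i$ for every $i$. It makes all rows
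of $T$ tight, so it maximizes them over $\Po_i$. By Lemma~\ref{lem:complete}, $S'$ is
solvable, a contradiction. Therefore \eqref{eq:simplex} and \eqref{eq:common}
describe $\D$.

For minimality, we give for each inequality a point that violates it alone. Below,
$\varepsilon>0$ is small. Note that no row of $\bm{A}$ is zero, because each describes
a facet. For row $j$ of \eqref{eq:common}, choose $k$ so that this row describes a
facet of $\Po_k$, and choose $y$ in the relative interior of that facet. Another row
tight at $y$ would describe the same facet, which Remark~\ref{rem:rows} excludes. So
$(y+\varepsilon\bm{A}_{j\cdot}^\top,\,\e_k)$ violates row $j$ only. For $z_i\ge0$,
where $i\in N_0$, choose $k\ne i$ and $y$ in the interior of $\Po_k$. Then
$\bm{A}y<\bm{b}^k$, so $(y,\,\e_k+\varepsilon(\e_k-\e_i))$ violates $z_i\ge0$ only.
\end{proof}

\section{Outlook}\label{sec:outlook}

Both lemmas hold in every dimension. For $d=3$ and $n=1$, they show that a relaxed
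point outside of $\D$ is always witnessed by four defining inequalities, exactly two
from each polytope. Qu and Lee \cite[\S7]{QL24} raise the possibility that one round
of mixed-integer rounding, applied after lifting, describes $\D$. It would be
interesting to know whether such a witness can always be turned into a violated
rounding inequality.

\end{document}
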